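# The absence of a stable phase for discrete-time EWA learning in large competitive Gaussian games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study experience-weighted attraction (EWA) learning in the random $p$-player games of Sanders, Farmer and Galla, using their normalization of payoffs. In continuous time they predict convergence to a stable fixed point once memory is short enough. We prove that for the discrete-time rule this phase disappears as the number of actions $N$ grows. Fix any $p\ge2$, any negative payoff correlation, and any positive memory loss and intensity of choice. With probability tending to one, every interior fixed point is linearly unstable and almost no trajectory converges. Linear instability persists for every fixed summable memory kernel of positive total weight. For two-player zero-sum games, at a fixed ratio of the two learning parameters, the largest stable step is of order $1/\sqrt{\ln N}$. The limits of small steps and many actions therefore do not commute.

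## 1. Introduction

People and algorithms learn in rounds: they play, observe the outcome, and revise their strategies. Theories of learning in large games usually replace these rounds by a differential equation, on the grounds that each revision is small. Whether a revision is small, however, may depend on the size of the game.

Opper and Diederich used generating functionals to locate the onset of instability in random replicator equations [1]. Galla and Farmer [2] carried this method over to EWA learning [3] in random two-player games, working with the Sato–Crutchfield flow [4] obtained when the memory loss $\alpha$ and the intensity of choice $\beta$ tend to zero together. Sanders, Farmer and Galla [5] treated $p$ players. For competitive games they predict a stable fixed point when $\alpha/\beta$ exceeds a threshold, which is close to $\sqrt{e(p-1)}$ for large $p$. The stable region is thus lost only as $p\to\infty$. They compare this prediction with simulations of the discrete-time rule at $\beta=0.05$, and attribute the differences to finite $N$. Continuous-time boundaries have since been calculated for coordination games [6], network games [7] and the Sherrington–Kirkpatrick game [8].

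The rigorous results closest to ours concern zero-sum games. In the two-player and polymatrix cases the flow converges whenever there is memory loss [9]. Without memory loss, the two-player discrete rule moves away from interior equilibria and expands volume [10,11]. Sufficient memory loss restores stability in small cyclic games [12], and optimistic variants with memory loss converge in any given two-player zero-sum game when the step is small enough [13]. For random competitive games, simulations link non-convergence to best-reply cycles [14].

Here we ask how far the unstable region of [5] can be enlarged. For the discrete-time rule and $N\to\infty$, it is the whole competitive parameter space, for every $p\ge2$. The result covers all interior fixed points, and uses no ansatz for their form.

The mechanism can be described informally. At the fixed point of [5], the rescaled weight $x$ of an action is an unbounded function of a Gaussian variable. When a player shifts weight to an action, the opponents respond, and in a competitive game their response lowers its payoff. This produces oscillations with frequency of order $\sqrt x$. The flow damps them, but a rule with a fixed step overshoots once $x$ is large enough. A small positive fraction of the actions is that popular.

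Our proof counts fixed points by the Kac–Rice method, which has been used for Nash equilibria [15] and for stable equilibria of random vector fields [16]. It also borrows the Godsil–Gutman relation between determinants and matchings [17], and the expansion of a characteristic polynomial in orthogonal minors [18].

Section 2 defines the model and Section 3 states the results. Section 4 contains the main argument, and Section 5 compares discrete with continuous time. Technical proofs are given in the Appendix.

## 2. Model

### 2.1 Experience-weighted attraction

Each of $p$ players has $N$ actions. As in [2,5], the strategy $x^\mu$ of player $\mu$ is scaled so that its components sum to $N$. We consider interior strategies, with all components positive. The payoff of action $i$ is

$$u_i^\mu(x)=\sum_{\mathbf i:\,i_\mu=i}\Pi^\mu_{\mathbf i}\prod_{\nu\ne\mu}x^\nu_{i_\nu},$$

where $\mathbf i=(i_1,\dots,i_p)$. The learning rule is

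$$x_i^\mu(t+1)\propto x_i^\mu(t)^{1-\alpha}\exp\big[\beta u_i^\mu(x(t))\big],\qquad 0<\alpha\le1,\quad\beta>0.\tag{1}$$

Let $H\subset\mathbb R^N$ be the space of vectors with sum zero, and let $P$ be the orthogonal projection onto $H$. Put $r=\beta/\alpha$. In the coordinates $y^\mu=P\ln x^\mu$, Eq. (1) is the map

$$F(y)=(1-\alpha)y+\alpha f(y),\qquad f^\mu(y)=rPu^\mu(x(y)),\tag{2}$$

on $H^p$. Its continuous-time limit is $\dot y=f(y)-y$. The fixed points of both are the solutions of $f(y)=y$, that is, the logit quantal response equilibria.

### 2.2 Random competitive games

We take $\Pi^\mu=N^{-(p-1)/2}G^\mu$, so that the payoffs $u_i^\mu$ are of order one at uniform play. The vectors $(G^1_{\mathbf i},\dots,G^p_{\mathbf i})$ are independent centered Gaussians, with unit variances and pairwise covariance $\Gamma/(p-1)$. Unless stated otherwise, $-1\le\Gamma<0$, and we write $\gamma=|\Gamma|/(p-1)$.

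"With high probability" means with probability tending to one as $N\to\infty$, with the other parameters fixed. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot\rangle$ for the average over a player's actions. The concentration of the strategies is measured by

$$q_\mu=|x^\mu|^2/N\in[1,N],\qquad q=\max_\mu q_\mu .$$

## 3. Stability across the parameter space

### 3.1 Overview

*Negatively correlated payoffs:* No amount of memory loss produces convergence.

**Theorem 1.** Fix $p\ge2$, $\Gamma\in[-1,0)$, $\alpha\in(0,1]$ and $\beta>0$. With high probability, $DF$ has an eigenvalue of modulus greater than one at every interior fixed point, and the initial strategies from which (1) converges form a set of Lebesgue measure zero.

This follows from a statement about the equilibria themselves.

**Theorem 2.** Fix $p\ge2$, $\Gamma\in[-1,0)$, $r>0$, and a compact set $\mathcal R\subset\mathbb C$ disjoint from the ray $(1,\infty)$.

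(a) With high probability, $Df$ has an eigenvalue outside $\mathcal R$ at every solution of $f(y)=y$.

(b) For every $K$ there is $\delta>0$ such that, with high probability, it has more than $\delta N$ such eigenvalues at every solution with $q\le K$.

*Other forms of memory:* Delays, optimism and non-geometric discounting are all of the form

$$y(t+1)=\sum_{j\ge0}w_j\,Pu(x(t-j)).\tag{3}$$

**Corollary.** Fix $p\ge2$, $\Gamma\in[-1,0)$, and real weights with $\sum|w_j|<\infty$ and $r=\sum w_j>0$. With high probability, the linearization of (3) at every fixed point has an exponentially growing solution.

*The critical step:* Two-player zero-sum games have a unique fixed point, which is stable under the flow for every $r$. Here we obtain matching bounds.

**Theorem 3.** Let $p=2$ and $\Gamma=-1$, fix $r>0$, and put $\beta=r\alpha$. There are $c,C>0$, depending on $r$, such that with high probability the fixed point of (2) is linearly stable for all $\alpha\le c/\sqrt{\ln N}$ and linearly unstable for all $\alpha\ge C/\sqrt{\ln N}$.

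*Uncorrelated payoffs:* Theorem 1 fails at $\Gamma=0$. A pure Nash equilibrium then exists with probability tending to $1-1/e$ [19]. The expected number of pure equilibria at which some player's two best entries of $G$ differ by less than $N^{-1/4}$ tends to zero. For any other pure equilibrium, consider the closed convex set of $y$ on which each equilibrium action leads by at least $N^{1/8}$. With high probability $f$ maps this set into itself with derivative $o(1)$, so it contains a stable fixed point.

### 3.2 From the spectrum to the dynamics

*Proof of Theorem 1, given Theorem 2.* Taking $\mathcal R=\{\lambda:|1-\alpha+\alpha\lambda|\le1\}$ gives the instability. Since $f$ is bounded, so is each orbit of $F$. A convergent trajectory of (1) therefore tends to an interior fixed point.

The points whose orbits stay in a sufficiently small neighborhood of an unstable fixed point lie on a Lipschitz graph of positive codimension. Indeed, a difference of two orbits that lies in the unstable cone grows geometrically. Countably many such neighborhoods cover the fixed points. As in [20], it remains to show that preimages of null sets under $F$ are null. By analyticity it suffices that $\det DF(0)\ne0$.

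This determinant is a polynomial in the payoffs, so we need only one game in the support of the ensemble for which it is nonzero. For $\alpha<1$, take $G=0$. For $\alpha=1$ and $p=2$, take a zero-sum game with $PG^1P$ invertible on $H$. For $\alpha=1$ and $p\ge3$ we have $\gamma<1$, so the off-diagonal blocks of $Df(0)$ have a nondegenerate Gaussian law (see Section 4.3). Take them all equal to the identity. ∎

*Proof of the Corollary.* Put $\hat w(\zeta)=r^{-1}\sum_jw_j\zeta^{j+1}$. An eigenvalue $\lambda$ of $Df$ gives a mode proportional to $\zeta^{-t}$ whenever $\lambda\hat w(\zeta)=1$. Let $\mathcal R$ be the set of $\lambda$ for which there is no solution with $|\zeta|<1$. The image of the open unit disc under $\hat w$ is open, and it contains $[0,1)$ because $\hat w(0)=0$ and $\hat w(1)=1$. Thus $\mathcal R$ is compact and disjoint from $(1,\infty)$, and Theorem 2 applies. ∎

## 4. Kac–Rice approach

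We now prove Theorem 2. We may assume $0\in\mathcal R\subset\{|\lambda|<R\}$. Positive constants $c,C$ may change from line to line, but never depend on $N$ or $y$.

We work on the event $\mathcal G$ that all entries of the $G^\mu$ have modulus at most $C\sqrt{\ln N}$, and that each $G^\mu$, as a multilinear form on unit vectors, is bounded by $C\sqrt N$. A union bound over nets shows that $\mathcal G$ holds with high probability.

### 4.1 Density of fixed points

Define

$$\hat x^\mu=\frac{x^\mu}{|x^\mu|},\qquad s_\mu=r\prod_{\nu\ne\mu}\sqrt{q_\nu},\qquad d^\mu=s_\mu\hat x^\mu,\qquad h^\mu=\frac{y^\mu}{s_\mu},\qquad v^\mu=P\hat x^\mu .$$

Let the vector $g^\mu$ be $G^\mu$ contracted with $\hat x^\nu$ for all $\nu\ne\mu$, so that $f^\mu=s_\mu Pg^\mu$. Let the matrix $J^{\mu\nu}$ be the same contraction with the index of player $\nu$ also left free. These blocks, with $J^{\mu\mu}=0$, form a matrix $J$ of size $n=pN$. On $\mathcal G$ we have $\|J\|\le C\sqrt N$.

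Put $D=\operatorname{diag}(d)$. Let $\mathcal D$ be block diagonal, with blocks $\operatorname{diag}(d^\mu)-d^\mu(x^\mu)^T/N$. Then $\mathcal D=D^{1/2}\Omega D^{1/2}$ for an orthogonal projection $\Omega$ of corank $p$. Differentiation gives

$$\partial f^\mu/\partial y^\nu=(s_\mu/s_\nu)PJ^{\mu\nu}\mathcal D^\nu .$$

Hence $X=J\mathcal D$ has the eigenvalues of $Df$ together with $p$ zeros, and $\operatorname{tr}X=0$. We will also use the bound

$$\|D^{1/2}VD^{1/2}\|_{\rm HS}\le\|V\|\,|d|,\tag{4}$$

which holds for any matrix $V$ because $2d_id_j\le d_i^2+d_j^2$.

The covariance $S$ of $Pg$ on $H^p$ has identity diagonal blocks, and off-diagonal blocks $-\gamma v^\mu(v^\nu)^T$. Since $|v^\mu|^2=1-1/q_\mu$ and $\gamma(p-1)\le1$, we have $S\succeq I/N$. Also $S-I$ has rank at most $p$, so $\det S\ge N^{-p}$.

Thus $f$ is a smooth Gaussian field with nondegenerate values. Let $\rho(y)$ be the density of $f(y)$ at the point $y$. The Kac–Rice formula [21, Ch. 6] states that the expected number of fixed points with a Borel property $\mathcal E$ of $(y,G)$ is

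$$\int\rho(y)\,\mathbb E\big[\,|\det(I-X)|\,\mathbf 1_{\mathcal E}\ \big|\ f(y)=y\big]\,dy.\tag{5}$$

Let $\varphi$ be the standard Gaussian density on $H$. Given $\tau_\mu\ge0$, put

$$z^\mu=h^\mu+\tau_\mu v^\mu,\qquad m_\mu=v^\mu\cdot z^\mu .$$

The inequality $h^TS^{-1}h\ge2h\cdot z-z^TSz$ yields

$$\rho(y)\le N^{p/2}\exp\Big(\sum_\mu\tau_\mu m_\mu-\gamma\sum_{\mu<\nu}m_\mu m_\nu\Big)\prod_\mu s_\mu^{1-N}\varphi(z^\mu).\tag{6}$$

The case $\tau=0$ shows that near ties between payoffs are unlikely. Write $h_{(k)}$ for the $k$th largest component of $h$. The following lemma is proved in Appendix A1.

**Lemma 1.** We have $\int\rho\le N^C$. For $1\le k\le N$ and $\ell>0$, the integral of $\rho$ over the set where $h^\mu_{(\lceil k/2\rceil)}-h^\mu_{(k)}\le\ell$ is at most

$$N^CC^k\big[\ell\,(N/k)^{1/16}\big]^{\lfloor k/2\rfloor}.$$

### 4.2 Fixed point solution

In this subsection and the next we assume $q\le K$, and constants may depend on $K$. Then $r\le s_\mu\le C$ and $|d|\le C$. At a fixed point, on $\mathcal G$,

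$$|y|\le C\sqrt N,\qquad\|X\|_{\rm HS}\le C\sqrt N,\qquad|\det(I-X)|\le C^N.\tag{7}$$

If $|v^\mu|<\kappa$, then $q_\mu-1\le K\kappa^2$. By Chebyshev's inequality, all but $N/9$ components of $x^\mu$ then lie within $3\kappa\sqrt K$ of one. Apply (7) and Lemma 1 with $k=\lfloor N/2\rfloor$ and $\ell=C\kappa$. For a small fixed $\kappa$, these points contribute $o(1)$ to (5). We may therefore restrict attention to

$$\mathcal B=\{y:\ q\le K,\ |y|\le C\sqrt N,\ |v^\mu|\ge\kappa\text{ for all }\mu\}.$$

Two facts hold on $\mathcal B$. First, by Cauchy–Schwarz, each player has at least $N/(4K)$ components with $x_i\ge1/2$. Second,

$$y_i-\ln x_i=\langle xy\rangle-\langle x\ln x\rangle\le C.\tag{8}$$

Let $A$ be a skew-symmetric $n\times n$ matrix with zero diagonal blocks and independent $\mathcal N(0,\gamma)$ entries above them. Section 4.3 will show that stability allows us to replace the determinant in (5) by

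$$\Phi(y)=\mathbb E\det(I-AD).$$

With this weight, strategies that lack very popular actions are exponentially rare.

**Lemma 2.** For every $M$ there is $\theta>0$ with the following property. Let $\mathcal B_M\subset\mathcal B$ be the set on which player 1 has fewer than $\theta N$ components above $M$. Then $\int_{\mathcal B_M}\rho\,\Phi\le e^{-\theta N/5}$ for large $N$.

*Proof.* Expand the determinant in principal minors. The odd minors of $A$ vanish, and the even ones are squared Pfaffians. Hence $\Phi$ is a sum over matchings that pair actions of different players, with weight $\gamma d_id_j$ for each pair. Group the matchings by the number $k_{\mu\nu}$ of pairs between players $\mu$ and $\nu$, and put $k_\mu=\sum_{\nu\ne\mu}k_{\mu\nu}\le N$. Then $\Phi$ is a sum of at most $N^C$ terms

$$\Phi_{\mathbf k}=\prod_{\mu<\nu}\frac{\gamma^{k_{\mu\nu}}}{k_{\mu\nu}!}\ \prod_\mu k_\mu!\,e_{k_\mu}(d^\mu),$$

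where $e_k$ is the $k$th elementary symmetric polynomial.

The components of $x^\mu$ and $y^\mu$ are ordered alike, so $v^\mu\cdot h^\mu\ge0$. We can therefore choose $\tau_\mu\in[0,\sqrt N/\kappa]$ such that $\tau_\mu m_\mu=k_\mu$. Stirling's formula gives

$$k_\mu!\,e_{k_\mu}(d^\mu)\le C\sqrt N\,e^{-k_\mu}m_\mu^{k_\mu}\tau_\mu^{k_\mu}e_{k_\mu}(d^\mu)\le C\sqrt N\,e^{-\tau_\mu m_\mu}m_\mu^{k_\mu}\prod_i(1+\tau_\mu d_i^\mu).$$

Moreover $(\gamma m_\mu m_\nu)^{k_{\mu\nu}}/k_{\mu\nu}!\le e^{\gamma m_\mu m_\nu}$. These exponentials cancel the one in (6) exactly. With $a_\mu=1/s_\mu\in[c,C]$ and $b_\mu=\tau_\mu/|x^\mu|\in[0,C]$, we obtain

$$\rho\,\Phi_{\mathbf k}\le N^C\prod_\mu\Big[\varphi(z^\mu)\prod_i(a_\mu+b_\mu x_i^\mu)\Big],\qquad z^\mu=a_\mu y^\mu+b_\mu(x^\mu-\mathbf 1).\tag{9}$$

Round $a_\mu$ and $b_\mu$ up to multiples of $1/N$. This moves $z^\mu$ by $O(N^{-1/2})$, while $|z^\mu|=O(\sqrt N)$, so (9) remains true. It now suffices to integrate its right-hand side for polynomially many constant choices of $(a,b)$.

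For constant $a>0$ and $b\ge0$, the map $y\mapsto ay+b(x-\mathbf 1)$ on $H$ is the gradient of a strictly convex function, and is therefore injective. Its derivative is $aI+b(\operatorname{diag}x-xx^T/N)$. By interlacing, its determinant on $H$ is at least $\prod_i(a+bx_i)/(a+bN)$. The integral of a player's factor in (9) over any set is thus at most $N^C$ times the Gaussian measure of the image of that set.

By (8), $x_i\le M$ implies $z_i\le M'$, where $M'$ is a constant depending on $M$. Put $2\theta=\mathbb P(\mathcal N(0,1)>M'+1)$. A standard Gaussian on $H$ has the form $PZ$ with $Z$ standard on $\mathbb R^N$. It has fewer than $\theta N$ components above $M'$ with probability at most $e^{-N/2}+e^{-\theta N/4}$, by bounds on the mean of $Z$ and on a binomial tail. ∎

The change of variables in (9) has the same form as the fixed point relation that [5] solves with the Lambert function. Here it arises as an upper bound at finite $N$.

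### 4.3 Stability analysis

The matrix $X$ is not normal, and its entries are correlated with the fixed point. Two lemmas, proved in Appendices A2 and A3, allow us to control its spectrum using only upper bounds on determinants.

**Lemma 3.** Let $B$ be an $n\times n$ matrix with independent centered real Gaussian entries of variance at most one. Let $Y$ be a fixed complex matrix with $\|Y\|_{\rm HS}\le1/4$, and put $W=I-BY$. For $0<\eta<1$, with probability at least $1-e^{-\eta^4n^2}$,

$$\Psi:=\tfrac12\ln\det(WW^*+\eta^2I)\le1+4\eta n .$$

For a probability measure $\pi$ on $\mathbb C$, write $U_\pi(\lambda)=\int\ln|\lambda-\zeta|\,d\pi(\zeta)$.

**Lemma 4.** Given $L>R$ and $\epsilon>0$, there is $\delta>0$ with the following property. Suppose that $\pi$ and $\pi'$ have mean zero and second absolute moments at most $L$, and that:

1. $\pi'$ is supported on the imaginary axis;
2. $\pi(\mathcal R)\ge1-\delta$;
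3. $U_\pi\le U_{\pi'}+\delta$ on $\{|\operatorname{Re}\lambda|>L,\ |\lambda|<1/\delta\}$, except on a set of area at most $\delta$.

Then $U_\pi(1)\le U_{\pi'}(1)+\epsilon$ and $\pi'\{|\lambda|\ge R\}\le\epsilon$.

*Proof of Theorem 2(b).* Fix $y\in\mathcal B$. Give each player an orthonormal basis whose first vector is $\hat x^\mu$. The law of $G$ is unchanged in the product basis. The vectors $g^\mu$ involve only entries with at most one index different from 1. Let $\Theta$ project away from the $p$ directions $\hat x^\mu$. Then $\Theta J\Theta$ consists of entries with exactly two indices different from 1.

Consequently $\Theta J\Theta$ is independent of $g$ and has the law of $\Theta(A+B)\Theta$. Here $B$ is independent of $A$, with zero diagonal blocks and independent $\mathcal N(0,1-\gamma)$ entries elsewhere. Conditionally on $f(y)=y$, we can therefore couple the matrices so that $A$ and $B$ have these laws and

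$$X=(A+B)D+E,\qquad\operatorname{rank}E\le3p.$$

By (7) and Lemma 1, events of conditional probability $e^{-CN}$ contribute $o(1)$ to (5) when $C$ is large enough. We may thus assume $\|A\|,\|B\|\le C_1\sqrt N$ for a suitable constant $C_1$, and then $\|E\|\le C\sqrt N$. We may also discard events of probability $e^{-cN^2}$.

Choose the remaining constants in the following order. Put $M=32K^2R^2/(\gamma r^2)$, and take $\theta$ from Lemma 2. Choose $\epsilon$ with

$$p\epsilon<\min\{\theta/10,\ \gamma\theta/(16KC_1^2)\}.$$

Let $\pi$ and $\pi'$ be the eigenvalue distributions of $X$ and $AD$. Both have mean zero, and their second moments are bounded by the squared Hilbert–Schmidt norms divided by $n$. Take a constant $L$ larger than these bounds, than $R$, and than $4|d|$. Finally take $\delta$ from Lemma 4, and put $\eta=\delta/5$.

The matrix $AD$ is similar to the skew-symmetric matrix $D^{1/2}AD^{1/2}$, so its spectrum is imaginary. For $|\operatorname{Re}\lambda|>L$, set

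$$Y=D(\lambda-AD)^{-1}=D^{1/2}\big(\lambda-D^{1/2}AD^{1/2}\big)^{-1}D^{1/2}.$$

By (4), $\|Y\|_{\rm HS}\le1/4$. We have

$$\lambda-X=(W+E')(\lambda-AD),\qquad W=I-BY,\quad E'=-E(I+AY)/\lambda .$$

Here $E'$ has rank at most $3p$, and $\|W+E'\|\le N^C$. Interlacing of singular values gives

$$|\det(W+E')|\le N^C\eta^{-3p}e^{\Psi}.$$

Apply Lemma 3 conditionally on $A$, and then integrate over $\lambda$ and use Markov's inequality. This verifies hypothesis 3 of Lemma 4 outside an event of probability $e^{-cN^2}$.

Suppose now that $X$ has at most $\delta N$ eigenvalues outside $\mathcal R$. Lemma 4 gives

$$|\det(I-X)|\le e^{\epsilon n}\det(I-AD),\qquad\pi'\{|\lambda|\ge R\}\le\epsilon .\tag{10}$$

The second inequality rules out $y\notin\mathcal B_M$. For such a $y$, player 1 has a set $I_1$ of at least $\theta N$ actions with $x_i>M$. Player 2 has a set $I_2$ of at least $N/(4K)$ actions with $x_j\ge1/2$. Except with probability $e^{-cN^2}$,

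$$\|A_{I_1I_2}\|_{\rm HS}^2\ge\gamma|I_1||I_2|/2 .$$

Singular values whose squares are below $\gamma|I_2|/4$ contribute at most $\gamma|I_1||I_2|/4$ to this sum. Since $\|A\|^2\le C_1^2N$, at least $\gamma\theta N/(16KC_1^2)>\epsilon n$ singular values have square at least $\gamma N/(16K)$. Now $d_i\ge rx_i/\sqrt{NK}$, so the normal matrix $D^{1/2}AD^{1/2}$ has more than $\epsilon n$ singular values with square at least

$$\frac{r^2M}{2NK}\cdot\frac{\gamma N}{16K}=R^2 .$$

This contradicts (10).

For $y\in\mathcal B_M$, use the first inequality in (10) and the positivity of $\det(I-AD)$. The expected number of fixed points under consideration, counted on $\mathcal G$, is at most

$$o(1)+e^{\epsilon n}\int_{\mathcal B_M}\rho\,\Phi\le o(1)+e^{-\theta N/10}.\qquad∎$$

### 4.4 The large-$q$ regime

It remains to treat fixed points at which some strategy is concentrated. This is done in Appendix A4.

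**Lemma 5.** There is a constant $K$ such that, with high probability, no fixed point with $q>K$ has all eigenvalues of $X$ in $\mathcal R$.

Applying Theorem 2(b) with this $K$ proves Theorem 2(a).

## 5. Comparison between discrete and continuous time

Let $p=2$ and $\Gamma=-1$. Any two fixed points satisfy $\sum_\mu(x^\mu-\tilde x^\mu)\cdot(y^\mu-\tilde y^\mu)=0$, and therefore coincide. The matrix $J$ is skew-symmetric. The eigenvalues of $X$ are thus imaginary, with largest modulus

$$\Lambda=\|\mathcal D^{1/2}J\mathcal D^{1/2}\|.$$

Under the flow, every mode decays at rate one. Under the map, the largest multiplier has squared modulus $(1-\alpha)^2+\alpha^2\Lambda^2$, so stability is lost at

$$\alpha=\frac{2}{1+\Lambda^2}.$$

Theorem 3 follows from the next lemma, which is proved in Appendix A5.

**Lemma 6.** For $p=2$, $\Gamma=-1$ and fixed $r$, with high probability $c\sqrt{\ln N}\le\Lambda^2\le C\sqrt{\ln N}$.

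In these games, at fixed $r$, the instability appears when $\ln N$ is of order $\beta^{-2}$. One should therefore not expect to see it in simulations with $\beta=0.05$ and $N\le100$. Our results are compatible with the simulations of [5], and with their calculation for the flow. They show that agreement between the two cannot persist as $N\to\infty$ at fixed $\beta$.

## 6. Conclusions

For fixed learning parameters, the discrete-time EWA rule has no stable phase in competitive Gaussian games as the number of actions grows. The loss of the stable region, which [5] obtains as $p\to\infty$, thus occurs already with two players. Shorter memory does not prevent it, and no fixed memory kernel of the form in the Corollary restores linear stability. The range of correlations cannot be extended to include $\Gamma=0$.

We have proved instability and non-convergence. We have not determined whether the resulting motion is periodic or chaotic, or how large it is. We also expect the scale $1/\sqrt{\ln N}$ to apply to other competitive games in which the flow is stable, but have proved it only in the two-player zero-sum case.

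## Appendix

### A1. The cost of near ties

*Proof of Lemma 1.* Use (6) with $\tau=0$. Round each $s_\mu\in[r,rN^{(p-1)/2}]$ up to a point $\bar s_\mu$ of a geometric grid with ratio $1+1/N$. There are at most $N^C$ outcomes, and

$$s^{1-N}\varphi(y/s)\le e\,\bar s^{\,1-N}\varphi(y/\bar s).$$

This proves $\int\rho\le N^C$. Rounding only shrinks the gaps of $h^\mu$, and $P$ does not change gaps. It therefore suffices to bound the probability of the stated event for $N$ independent standard Gaussians $Z_i$.

Put $j=\lfloor k/2\rfloor$ and condition on $Z_{(k)}=\zeta$. The $k-1$ larger values are independent Gaussians conditioned to exceed $\zeta$. Each lies within $\ell$ of $\zeta$ with probability at most $\ell(1+\zeta_+)$. At least $j$ of them must do so, which has probability at most $2^k\ell^j(1+\zeta_+)^j$.

Summing over sets of $k$ indices gives $\mathbb Ee^{k\zeta_+^2/4}\le\binom Nk2^{k/2}$. By Jensen's inequality,

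$$\mathbb E(1+\zeta_+)^j\le C^j\,\mathbb Ee^{j\zeta_+^2/64}\le C^j(N/k)^{j/16}.\qquad∎$$

### A2. A determinant estimate

*Proof of Lemma 3.* By Cauchy–Binet,

$$\det(I-BY)=\sum_k(-1)^k\sum_{|I_1|=|I_2|=k}\det B_{I_1I_2}\,\det Y_{I_2I_1}.$$

Distinct minors of $B$ are orthogonal in $L^2$, and those of order $k$ have second moment at most $k!$. The squared moduli of the order-$k$ minors of $Y$ sum to at most $\|Y\|_{\rm HS}^{2k}/k!$. Hence

$$\mathbb E|\det(I-BY)|^2\le\sum_k\|Y\|_{\rm HS}^{2k}\le2\qquad\text{whenever }\|Y\|_{\rm HS}\le\tfrac12.\tag{A1}$$

Consider a minor of $W$ obtained by deleting $j$ rows and $j$ columns. Pair the deleted rows with the deleted columns. Let $V$ have independent uniform entries $\pm1/2$ at these $j$ positions, and zeros elsewhere. Then $\det(W+V)$ is multilinear in the signs, and its top coefficient is $\pm2^{-j}$ times the minor. Also

$$\det(W+V)=\det(I+V)\,\det\big(I-BY(I+V)^{-1}\big),$$

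where $|\det(I+V)|\le(3/2)^j$ and $\|(I+V)^{-1}\|\le2$. By (A1) and Parseval's identity in the signs, the minor has second moment at most $2\cdot9^j$. Summing over all minors gives

$$\mathbb E\det(WW^*+\eta^2I)\le2\sum_j\binom nj^2(3\eta)^{2j}\le2(1+3\eta)^{2n}.$$

Thus $\mathbb E\Psi\le1+3\eta n$. Since $\|W^*(WW^*+\eta^2I)^{-1}\|\le1/(2\eta)$, the function $\Psi$ is $1/(8\eta)$-Lipschitz in the entries of $B$. Gaussian concentration completes the proof. ∎

### A3. Comparison of spectra

*Proof of Lemma 4.* Suppose that the conclusion fails along a sequence $(\pi_j,\pi'_j)$ with $\delta_j\to0$. Pass to weak limits $\pi$ and $\pi'$. These have mean zero and second moments at most $L$, and are supported in $\mathcal R$ and $i\mathbb R$ respectively. The potentials converge in $L^1_{\rm loc}$. Hence $\Delta=U_{\pi'}-U_\pi$ is harmonic and nonnegative on the two half-planes $|\operatorname{Re}\lambda|>L$.

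For real $\lambda\to\pm\infty$, both potentials equal $\ln|\lambda|+O(\lambda^{-2})$. For $\pi$ this follows from compact support and zero mean. For $\pi'$ it follows from $|\lambda-\zeta|^2=\lambda^2+|\zeta|^2$ and the moment bound. By Harnack's inequality, a positive harmonic function on either half-plane is at least $c/|\lambda|$ far out on the real axis. So $\Delta$ vanishes on both half-planes.

Choose $R'<R$ with $\mathcal R\subset\{|\lambda|\le R'\}$. By real analyticity, $\Delta$ vanishes on $\{|\lambda|>R'\}\setminus i\mathbb R$, and also along $(1,\infty)$. Taking the distributional Laplacian shows that $\pi'$ has no mass in $\{|\lambda|>R'\}$. Therefore $\pi'_j\{|\lambda|\ge R\}\to0$.

A subharmonic function at the endpoint of a segment equals its upper limit along that segment [22, Thm. 3.8.3]. Since $U_{\pi'}$ is continuous at 1, we get $U_\pi(1)=U_{\pi'}(1)$. Finally, weak convergence and the moment bounds give $\limsup U_{\pi_j}(1)\le U_\pi(1)$ and $U_{\pi'_j}(1)\to U_{\pi'}(1)$. Both conclusions thus hold for large $j$, a contradiction. ∎

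### A4. Concentrated fixed points

*Proof of Lemma 5.* Constants in this proof do not depend on $K$, and we assume $K\ge2$.

Call an action *active* if $x_i^\mu\ge q^{-2p-6}$, and let $k_\mu$ be the number of active actions of player $\mu$. They carry weight at least $N/2$, so $k_\mu\ge N/(4q_\mu)$. Call a player *responsive* if $s_\mu\ge rq^{1/4}$. All players are responsive, except possibly one who maximizes $q_\mu$. Let $k$ be the largest $k_\mu$ among responsive players. Then $N\le4qk$.

**Step 1: stability bounds the determinant by $C^k$.** Put $T=D^{1/2}JD^{1/2}$, so that $X$ has the eigenvalues of $T\Omega$. Write $T=T'+T''$, where $T'$ keeps the rows and columns of the active actions of responsive players. Its rank is at most $2pk$.

Since the diagonal blocks of $J$ vanish, every nonzero entry of $T''$ lies in the row or column of an inactive action. Using $s_\mu\le rq^{p/2}$ and $d_i^\mu\le s_\mu x_i^\mu/\sqrt N$, we find on $\mathcal G$ that

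$$\|T\|_{\rm HS}^2\le CNq^p,\qquad\|T''\|_{\rm HS}^2\le2\|J\|^2\,\operatorname{tr}D\,\max_{i\text{ inactive}}d_i\le CNq^{-p-6}.$$

Put $l=3pk$ and suppose $2l\le n$. The first $l$ squared singular values of $T$ have geometric mean at most $Cq^{p+1}$. Each later one is at most $\|T''\|_{\rm HS}^2/(pk)\le Cq^{-p-5}$. Order the eigenvalues of $X$ by decreasing modulus. Weyl's product inequality gives $|\lambda_{2l}|^{2l}\le(Cq^{-4})^{l/2}$, so $|\lambda_{2l}|\le C/q$. If all eigenvalues lie in $\mathcal R$, then

$$|\det(I-X)|\le(1+R)^{2l}e^{Cn/q}\le C^k.$$

This bound is immediate if $2l>n$.

**Step 2: $k$ is bounded.** Take a responsive player with $k_\mu=k$. Fewer than $N/(8q)\le k/2$ of that player's components exceed $8q$. Hence

$$h^\mu_{(\lceil k/2\rceil)}-h^\mu_{(k)}\le Cq^{-1/4}\ln q .$$

Restrict $q$ to a range $[Q,2Q)$ with $Q=2^jK$, and fix $k\ge2$. By Step 1 and Lemma 1, the contribution to (5) is at most

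$$N^CC^kQ^{-\lfloor k/2\rfloor/8}\le N^CQ^{-k/30},$$

provided $K$ is large. If $Q\le\sqrt N$, then $k\ge\sqrt N/8$ and this is superpolynomially small. If $Q>\sqrt N$, it is at most $N^{C-k/60}$. The total contribution from $k\ge k_0$ is therefore $o(1)$ for a large constant $k_0$.

**Step 3: bounded supports do not occur.** This extends the first-moment argument that excludes pure equilibria under negative correlation [23]. If $k<k_0$, then every $q_\mu$ is at least $N/(4k_0)$. So all players are responsive, and each has an active set $I_\mu$ of size less than $k_0$. Constants may now depend on $k_0$.

The inactive part of $\hat x^\mu$ has $\ell^1$ norm $o(1)$. At a fixed point $g_i^\mu-g_j^\mu=\ln(x_i^\mu/x_j^\mu)/s_\mu$, so each active action satisfies $g_i^\mu\ge\max_jg_j^\mu-o(1)$.

Fix a small $\epsilon>0$. Approximate each $\hat x^\mu$, within $\epsilon$ in $\ell^1$, by a nonnegative Euclidean unit vector $\omega^\mu$ supported on $I_\mu$, chosen from a net whose size does not depend on $N$. On $\mathcal G$ this changes each $g_i^\mu$ by at most $C\epsilon\sqrt{\ln N}$.

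For given supports and $\omega$, the components of $g^\mu(\omega)$ are independent standard Gaussians. Their maximum is at least $(1-\epsilon)\sqrt{2\ln N}$, except with superpolynomially small probability. With high probability this holds for all supports and net points at once. A fixed point would then require

$$g_i^\mu(\omega)\ge(1-C\epsilon)\sqrt{2\ln N}\qquad\text{for all }\mu\text{ and all }i\in I_\mu.\tag{A2}$$

Put $m=\sum_\mu|I_\mu|<pk_0$. The sum of these $m$ variables has variance

$$m-\gamma\sum_{\mu\ne\nu}\|\omega^\mu\|_1\|\omega^\nu\|_1\le m-2\gamma .$$

Thus (A2) has probability at most $N^{-(1-C\epsilon)^2(m+2\gamma)}$. There are $O(N^m)$ choices of supports and net points, so the union bound tends to zero for small $\epsilon$. ∎

### A5. The highest frequency in zero-sum games

*Proof of Lemma 6.* Write $G$ for the matrix $G^1$, so that $u^{(1)}=Gx^{(2)}/\sqrt N$ and $u^{(2)}=-G^Tx^{(1)}/\sqrt N$. We use two properties of $G$ that hold with high probability.

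(i) Every submatrix with at most $m$ rows and at most $m$ columns has norm at most $C\sqrt{m\ln(eN/m)}$, for $1\le m\le N$. This follows from the Gaussian tail bound for the norm and a union bound.

(ii) Given $c_1>0$, there is $\vartheta>0$ such that, for every unit vector $\xi$ with at most $\vartheta N$ nonzero entries, no interval of length $c_1/8$ contains more than $c_1N/4$ entries of $G^T\xi$. The same holds for $G\xi$.

To prove (ii), first fix $\xi$. By the Dvoretzky–Kiefer–Wolfowitz inequality, every interval of length $3c_1/8$ contains at most $c_1N/5$ entries, except with probability $e^{-cN}$. For small $\vartheta$ this bound survives a union over an $\epsilon$-net of the sparse unit vectors. Choose $\epsilon$ first, so small that passing to the net moves at most $c_1N/20$ entries by more than $c_1/8$. This is possible because $\|G\|\le C\sqrt N$.

**Step 1: $q$ is bounded.** Put $\zeta^{(1)}=G\mathbf 1/\sqrt N$ and $\zeta^{(2)}=-G^T\mathbf 1/\sqrt N$. Each is a standard Gaussian vector. Jensen's inequality, the fixed point equation and the zero-sum property give

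$$\sum_\mu\langle x^\mu\ln x^\mu\rangle\le\sum_\mu\langle(x^\mu-1)y^\mu\rangle=r\sum_\mu\langle x^\mu\zeta^\mu\rangle .$$

Since $2rx\zeta\le x\ln x+e^{2r\zeta}$, the left-hand side is at most $C$ with high probability. Each player therefore has at least $c_1N$ components in an interval $[1/2,C]$, for some $c_1>0$. The payoffs of these actions lie in an interval of bounded length.

Write $x^{(1)}=\xi+\xi'$, where $\xi$ keeps the components above $1/\vartheta$. Then $|\xi'|^2\le N/\vartheta$, so all but $c_1N/2$ entries of $G^T\xi'$ are $O(\sqrt N)$. It follows that at least $c_1N/2$ entries of $G^T\xi$ lie in an interval of length $C\sqrt N$. By (ii), $|\xi|\le C\sqrt N$. The same argument applies to player 2, so $q\le K$ for a constant $K$. By Section 4.2, the fixed point lies in $\mathcal B$ with high probability.

**Step 2: the two largest weights of each player are of order $\sqrt{\ln N}$.** Here $\det(I-X)=\prod_i(1+\sigma_i^2)^{1/2}$, where the $\sigma_i$ are the singular values of $\mathcal D^{1/2}J\mathcal D^{1/2}$. They are bounded by those of $D^{1/2}JD^{1/2}$. In the coupling of Section 4.3 we have $B=0$ and $\operatorname{rank}(J-A)\le4$. Interlacing therefore gives, on $\mathcal G$,

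$$\det(I-X)\le N^C\det(I-AD).$$

The terms of $\Phi$ are $\Phi_k=k!\,e_k(d^{(1)})e_k(d^{(2)})$. Since $\operatorname{tr}D\le C\sqrt N$, we have $\Phi_k\le(CN)^k/k!$. Each player has at least $N/(4K)$ components with $d_i\ge c/\sqrt N$, so $\Phi_k\ge(cN/k)^k$ for $1\le k\le N/(4K)$. The largest term is thus exponentially large, and its index satisfies $k\ge cN$.

Use this index in (9). From $\tau_\mu m_\mu=k$ and $m_\mu\le C\sqrt N$ we get $b_\mu\ge c$. Consequently $z_i\ge c(x_i-1)$ at a player's largest component, where $y_i\ge0$. By (8), $z_i\le C(x_i+1)$ for all $i$.

For a standard Gaussian on $H$, the second largest component is below $\frac12\sqrt{\ln N}$ with superpolynomially small probability. The largest exceeds $C'\sqrt{\ln N}$ with probability below any prescribed power of $N$, if $C'$ is large. The change of variables in the proof of Lemma 2 loses only a fixed power of $N$. The claim now follows from (5).

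**Step 3: the norm.** Place components with $x_i\le1$ in level 0, and those with $2^{j-1}<x_i\le2^j$ in level $j$. Each player has at most $4KN4^{-j}$ components in level $j$. By (i), a block of $G$ between levels $j\le j'$ has norm at most $C2^{-j}\sqrt{N(j+1)}$. Summing over the occupied levels,

$$\Lambda\le\|D^{1/2}JD^{1/2}\|\le C\sum_{j\le j'}2^{(j'-j)/2}\sqrt{j+1}\le C\max_{\mu,i}\sqrt{x_i^\mu}\le C(\ln N)^{1/4}.$$

For the lower bound, let $i$ and $i'$ be the two most popular actions of player 1. Let $\xi$ have entries $1$ and $-1$ at these positions, and zeros elsewhere. Put $\omega=\operatorname{diag}(d^{(1)})^{-1}\xi$. Since $\xi$ has sum zero, $\mathcal D^{(1)}\omega=\xi$. Testing the norm on $(\mathcal D^{(1)})^{1/2}\omega$ gives

$$\Lambda^2\ge\frac{\xi^TG\,\mathcal D^{(2)}G^T\xi}{\omega\cdot\xi}=\frac{\min_{a\in\mathbb R}\sum_jd_j^{(2)}\big[(G^T\xi)_j-a\big]^2}{1/d_i^{(1)}+1/d_{i'}^{(1)}}.$$

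At least $c_1N$ of the weights $d_j^{(2)}$ exceed $c/\sqrt N$, so by (ii) the numerator is at least $c\sqrt N$. By Step 2 the denominator is at most $C\sqrt{N/\ln N}$. Hence $\Lambda^2\ge c\sqrt{\ln N}$. ∎

## References

1. M. Opper and S. Diederich, Phase transition and $1/f$ noise in a game dynamical model, *Phys. Rev. Lett.* **69**, 1616 (1992).
2. T. Galla and J. D. Farmer, Complex dynamics in learning complicated games, *PNAS* **110**, 1232 (2013).
3. C. Camerer and T.-H. Ho, Experience-weighted attraction learning in normal form games, *Econometrica* **67**, 827 (1999).
4. Y. Sato and J. P. Crutchfield, Coupled replicator equations for the dynamics of learning in multiagent systems, *Phys. Rev. E* **67**, 015206 (2003).
5. J. B. T. Sanders, J. D. Farmer and T. Galla, The prevalence of chaotic dynamics in games with many players, *Sci. Rep.* **8**, 4902 (2018); arXiv:1612.08111.
6. D. Chan, B. de Keijzer, T. Galla, S. Leonardos and C. Ventre, Asymptotic extinction in large coordination games, arXiv:2412.15461.
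7. A. Hussain and F. Belardinelli, Stability of multi-agent learning in competitive networks: delaying the onset of chaos, arXiv:2312.11943.
8. D. Chan and T. Galla, Complex dynamics in the Sherrington–Kirkpatrick game, arXiv:2607.02422.
9. S. Leonardos, G. Piliouras and K. Spendlove, Exploration-exploitation in multi-agent competition: convergence with bounded rationality, *NeurIPS* (2021).
10. J. P. Bailey and G. Piliouras, Multiplicative weights update in zero-sum games, *ACM EC* (2018).
11. Y. K. Cheung and G. Piliouras, Vortices instead of equilibria in minmax optimization, arXiv:1905.08396.
12. T. Galla, Intrinsic noise in game dynamical learning, arXiv:0910.4022.
13. S. Cen, Y. Wei and Y. Chi, Fast policy extragradient methods for competitive games with entropy regularization, *NeurIPS* (2021).
14. M. Pangallo, T. Heinrich and J. D. Farmer, Best reply structure and equilibrium convergence in generic games, arXiv:1704.05276.
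15. A. McLennan, The expected number of Nash equilibria of a normal form game, *Econometrica* **73**, 141 (2005).
16. G. Ben Arous, Y. V. Fyodorov and B. A. Khoruzhenko, Counting equilibria of large complex systems by instability index, *PNAS* **118** (2021).
17. C. D. Godsil and I. Gutman, On the matching polynomial of a graph, in *Algebraic Methods in Graph Theory* (North-Holland, 1981).
18. C. Bordenave, D. Chafaï and D. García-Zelada, Convergence of the spectral radius of a random matrix through its characteristic polynomial, *Probab. Theory Relat. Fields* **182** (2022).
19. M. Dresher, Probability of a pure equilibrium point in $n$-person games, *J. Combin. Theory* **8**, 134 (1970).
20. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, First-order methods almost always avoid strict saddle points, *Math. Program.* **176**, 311 (2019).
21. J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).
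22. T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995).
23. Y. Rinott and M. Scarsini, On the number of pure strategy Nash equilibria in random games, *Games Econ. Behav.* **33**, 274 (2000).
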